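# The Price of Weight Decay in PEIRA: Stable Traps and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

PEIRA is a self-supervised objective whose stable equilibria are all global minimizers and are given by an eigenproblem. This guarantee is proved without weight decay, although the method is trained with it. We determine how much of it survives for linear encoders of width $k$. Let $\lambda$ be PEIRA's regularization, $\beta$ the weight decay divided by the smallest input variance, and $\gamma=\sqrt{\lambda(\lambda+\beta)}$. Arbitrarily small $\beta$ can create spurious local minima that trap gradient flow from small random initializations. We compute the worst-case suboptimality of a stable equilibrium up to a factor $1+O(\gamma)$, at every width. We then show that, unless P = NP, the best additive error achievable in polynomial time is $\Theta(k(\gamma-\lambda)^2/\gamma)$. For small weight decay, no efficient algorithm therefore improves on the guarantee for stable equilibria by more than a constant factor. Moving the penalty inside the regressor restores global optimality.

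## 1 Introduction

*Non-contrastive* self-supervised learning trains encoders so that the features of two views of the data predict each other. Its main difficulty is that training can settle on uninformative features. Arbel, Terver and Ponce (2026) address this with PEIRA, which maximizes the trace of a ridge regressor between the encoded views. Their Proposition 4.4 shows that, at every width, each stable equilibrium is a global minimizer and spans a leading subspace of canonical correlation analysis (CCA).

That result concerns a penalty on the second moment of the *features*. Their experiments also apply weight decay to the *parameters*, and their ImageNet runs are in a regime where the width limits the number of learned directions (their Appendix G). Linear encoders are the simplest setting in which to ask whether the guarantee tolerates this second penalty.

We show that it does not, and we measure the loss. Our contributions are the following.

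1. We bound the suboptimality of every stable equilibrium, independently of the input dimension **(Proposition 4.1)**.
2. We construct Gaussian views that attain this bound up to a factor $1+O(\gamma)$, and on which gradient flow from small random initializations is trapped **(Proposition 4.2)**.
3. We give a spectral algorithm for the penalized objective **(Proposition 5.1)** and prove that improving its error by more than an absolute constant is NP-hard, however small the weight decay **(Proposition 5.2)**.

For $\gamma\le1/10$, the errors per feature are as follows, up to absolute constants. The optimal value per feature always lies in $[-1/2,0]$.

| Weight decay | Worst stable equilibrium | Best polynomial-time algorithm, if P ≠ NP |
|---|---|---|
| $\beta=0$ (Arbel et al.) | $0$ | eigenproblem |
| $0<\beta\le\lambda$ | $\beta^2/\lambda$ | $\beta^2/\lambda$ |
| $\lambda\le\beta\le1$ | $\beta$ | $\sqrt{\lambda\beta}$ |
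| $\beta\ge1$ | $1$ | $\sqrt{\lambda\beta}$ |

## 2 Related work

**Weight decay in self-supervised learning.** Tian et al. (2021) show that weight decay makes collapse stable in linear self-distillation. The CCA objective of Chapman et al. (2024) is linear in the cross-covariance, so weight decay only shifts the matrix in its eigenproblem. PEIRA couples the cross-covariance to an inverse covariance, and the penalty cannot be absorbed in this way.

**Landscapes of low-rank problems.** L.-H. Zhang (2013) observed that the sum of an ordinary and a generalized Rayleigh quotient can have non-global local maxima. This is the closest precedent for our examples. For factorized convex problems, R. Y. Zhang (2022) and McRae and Zhang (2026) give conditions excluding spurious minima once the width is at least the rank of the unconstrained solution. Our bounds also cover smaller widths. We reuse the standard argument that rank-deficient second-order critical points are optimal (Journée et al., 2010).

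**Hardness of subspace optimization.** Lai, Lim and Ye (2024) prove NP-hardness for general quadratic objectives on the Grassmannian. Our objective is fixed, depends on only two matrices, and is arbitrarily close to an eigenproblem. To obtain a constant gap we use quantum expanders built from group representations, an idea found in Harrow (2008); Pisier (2014) studies mutually separated families of them. We know of no earlier hardness result for this objective.

## 3 From PEIRA to a two-matrix problem

Let the views $x,y$, or fixed features of them, have positive definite second moments $K_1,K_2$ and cross moment $K_{12}$. The encoders are $\Theta_1x$ and $\Theta_2y$, with values in $\mathbb R^k$. Put $\Theta=[\Theta_1,\Theta_2]$ and $K=K_1\oplus K_2$. The signal and noise matrices are
$$\Sigma=\Theta_1K_{12}\Theta_2^\top+\Theta_2K_{12}^\top\Theta_1^\top,\qquad N=\Theta K\Theta^\top .$$
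For $0<\lambda<1$ and $\mu\ge0$, PEIRA with weight decay minimizes
$$\mathcal E_\mu(\Theta)=-\tfrac12\operatorname{Tr}\big(\Sigma(N+\lambda I)^{-1}\big)+\tfrac\lambda2\operatorname{Tr}N+\tfrac\mu2\|\Theta\|_F^2 .$$
As in Arbel et al., an equilibrium is *stable* if its Hessian has no negative eigenvalue. We assume $\mu\|K^{-1}\|\le\beta$ and write
$$\gamma=\sqrt{\lambda(\lambda+\beta)},\qquad \omega=\gamma-\lambda,\qquad \delta=\omega^2/\lambda=\big(\sqrt{\lambda+\beta}-\sqrt\lambda\big)^2 .$$

Set $W=\lambda^{-1/2}\Theta K^{1/2}$ and $M=W^\top W$. Then
$$-2\mathcal E_\mu(\Theta)=\mathcal J(M):=\operatorname{Tr}\big(AM(I+M)^{-1}\big)-\operatorname{Tr}(CM),\tag{1}$$
where
$$A=K^{-1/2}\begin{pmatrix}0&K_{12}\\K_{12}^\top&0\end{pmatrix}K^{-1/2},\qquad C=\lambda^2I+\lambda\mu K^{-1}.$$
Our upper bounds use only $\|A\|\le1$ and $\lambda^2I\preceq C\preceq\gamma^2I$. Without weight decay, $C$ is scalar.

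The value of a single direction is described by
$$\psi(a,c)=\max_{m\ge0}\Big\{\frac{m}{1+m}\,a-mc\Big\}=\big(\sqrt{a_+}-\sqrt c\big)_+^2 .$$
Write $\psi(u)=\psi(u^\top Au,u^\top Cu)$ for a unit vector $u$. Diagonalizing $M$ and optimizing its eigenvalues gives
$$-2\min\mathcal E_\mu=\max\sum_i\psi(u_i),\tag{2}$$
where the maximum is over orthonormal families of at most $k$ vectors.

## 4 Stable equilibria under weight decay

For $s\ge0$, let $\alpha(s)$ be the positive root of $1-\alpha^2=s\alpha$, and put
$$\Phi(s)=s\,\alpha(s)=\tfrac s2\big(\sqrt{s^2+4}-s\big).$$
Thus $\Phi(s)\sim s$ near zero, and $\Phi(s)\to1$ at infinity.

### 4.1 Bounding the suboptimality of stable equilibria

**Proposition 4.1 (Approximate global optimality).** *For every width $k$, every stable equilibrium $\Theta$ satisfies*
$$\mathcal E_\mu(\Theta)-\min\mathcal E_\mu\le(1+4\gamma)\,\frac k2\,\Phi(\delta).$$

At $\beta=0$ this recovers global optimality without assuming distinct canonical correlations. It extends to square-integrable encoders by restricting to the span of the equilibrium and a competitor. This confirms, for PEIRA, the global optimality conjectured in Appendix B.6 of Arbel et al.

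**Sketch of proof.** We bound $\psi$ by a quadratic form whose $k$ largest eigenvalues sum to the value of the equilibrium. The error in this bound is the advantage of an unused direction over the weakest used one, which the Hessian controls. The full proof is in Appendix B.1.

### 4.2 Attaining the bound

**Proposition 4.2 (Stable traps).** *Let $k\ge1$, $\mu,\beta>0$ and $\gamma<1$, and put*
$$\Delta_0=\frac k2\,\frac{(\alpha(\beta)\gamma-\lambda)^2}{\alpha(\beta)\lambda}.$$
*Then $\Delta_0>0$ and $\Delta_0\ge(1-5\gamma)\frac k2\Phi(\delta)$. For every $\Delta<\Delta_0$, there are Gaussian views in $\mathbb R^{2k}$ with $\mu\|K^{-1}\|\le\beta$ such that:*

1. *$\mathcal E_\mu$ has a local minimizer with value above $\min\mathcal E_\mu+\Delta$.*
2. *For almost every $\Theta_0$ and all sufficiently small $\rho>0$, the gradient flow started at $\rho\Theta_0$ stays above $\min\mathcal E_\mu+\Delta$ forever.*

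The worst-case suboptimality is therefore $(1+O(\gamma))\frac k2\Phi(\delta)$. For $\beta\ll\lambda\ll1$ it is asymptotic to $k\beta^2/(8\lambda)$. For $1\ll\beta\ll1/\lambda$ it is asymptotic to $k/2$, so a stable equilibrium can lose almost the entire optimal value.

The effect is also present at moderate parameters. For $\lambda=0.1$ and $\beta=1$, features of correlation $0.39$ can block features of correlation nearly $1$, and more than a third of the optimal value is lost.

**Sketch of proof.** Weakly correlated directions of high variance grow first and fill all $k$ coordinates. They reach a scale at which rotating towards a direction of low variance costs too much weight decay, although that direction would be better at a smaller scale. See Appendix B.2.

## 5 Optimizing the penalized objective

### 5.1 A spectral algorithm

Arbel et al. obtain the spectral filter $\sqrt{c_i}-\lambda$ on the canonical correlations $c_i$. Its matrix analogue gives an approximate minimizer.

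Let $H$ be the span of the eigenvectors of $A$ with nonnegative eigenvalues, and let a subscript $H$ denote compression to $H$. Define
$$R=\big((C^{-1})_H\big)^{-1/2},\qquad T=A_H^{1/2}-R.$$
Take the leading eigenvectors of $T$ with positive eigenvalues, at most $k$ of them, and give each its optimal scale $m$.

**Proposition 5.1 (Spectral approximation).** *If $\gamma\le1$, the resulting encoders are within $\frac52k\omega^2/\gamma$ of $\min\mathcal E_\mu$.*

### 5.2 Hardness of approximation

**Proposition 5.2 (Matching lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix any rational $\lambda,\mu,\beta>0$ with $\gamma\le1/2$. Given $k$ and Gaussian views with rational covariances satisfying $\mu\|K^{-1}\|\le\beta$, it is NP-hard to approximate $\min\mathcal E_\mu$ within $c_0k\omega^2/\gamma$. The same holds with a shared encoder.*

For $\beta\le\lambda$, this matches Proposition 4.1 up to a constant. In that range the loss caused by spurious minima cannot be removed by any polynomial-time optimizer, unless P = NP.

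**Sketch of proof.** Take $C=L^\top L$ and $A=(L+\frac12I)^\top(L+\frac12I)$, with $L$ not symmetric. The triangle inequality gives $\psi\le1/4$, with equality at the eigenvectors of $L$. Problem (2) then asks for many mutually orthogonal eigenvectors, which can encode satisfiability. A constant gap calls for a bounded number of distinct eigenvalues, so the eigenspaces are large and a solution could mix many clauses. A spectral gap for three rotations of the sphere rules out this mixing. Both propositions are proved in Appendix C.

**Remark 5.1. Restoring the guarantee.** Replace $N$ by $N+(\mu/\lambda)\Theta\Theta^\top$ inside the inverse in $\mathcal E_\mu$. The result is the objective without weight decay, with $K$ replaced by $K+(\mu/\lambda)I$. Proposition 4.1 applies with $\beta=0$, so every stable equilibrium is a global minimizer. The target becomes ridge CCA (Vinod, 1976).

**Remark 5.2. Optimal transport.** The same instances show that the $k$-dimensional projection robust Wasserstein distance of Paty and Cuturi (2019) has no polynomial-time approximation scheme unless P = NP, even between two centered Gaussians (Appendix C.3).

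## 6 Conclusions

PEIRA's global optimality depends on its penalty being proportional to the metric used in its regressor. Weight decay breaks this proportionality. We have determined the resulting loss for stable equilibria and for efficient algorithms, and given a modification that avoids it.

**Limitations.** We treat population moments and linear encoders, and model weight decay as a quadratic penalty. The results are worst-case and do not show that the published networks are trapped. Our examples have more useful directions than the width can hold. In the hard instances $k$ is proportional to the dimension, and $c_0$ is not explicit.

**Future work.** The exact constant in the approximation threshold remains open, as does a version of Remark 5.1 for deep encoders.

## References

- M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
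- J. Chapman, L. Wells, A. Lawry Aguila. Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. *ICLR*, 2024.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
- C. Fuchs, C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3, 1995.
- A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8, 2008.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20, 2010.
- Z. Lai, L.-H. Lim, K. Ye. Grassmannian optimization is NP-hard. Preprint, 2024.
- A. Lubotzky, R. Phillips, P. Sarnak. Hecke operators and distributing points on the sphere I, II. *Comm. Pure Appl. Math.* 39, 1986, and 40, 1987.
- A. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
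- F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.
- G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16, 2014.
- Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- H. Vinod. Canonical ridge and econometrics of joint production. *J. Econometrics* 4, 1976.
- L.-H. Zhang. On optimizing the sum of the Rayleigh quotient and the generalized Rayleigh quotient on the unit sphere. *Comput. Optim. Appl.* 54, 2013.
- R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

## Appendix A. Preliminaries

Scalars in matrix expressions stand for multiples of the identity, and $|z|_C^2=z^\top Cz$.

The function $\psi(a,c)$ is nondecreasing and $1$-Lipschitz in $a$. It is nonincreasing in $c$, and $1/\lambda$-Lipschitz in $c$ when $a\le1$ and $c\ge\lambda^2$.

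Every compression $C'$ of $C$ has spectrum in $[\lambda^2,\gamma^2]$. It therefore satisfies the inequality underlying Kantorovich's bound,
$$C'+\lambda^2\gamma^2C'^{-1}\preceq\lambda^2+\gamma^2.\tag{3}$$

**Lemma A.1 (Gaussian realization).** *Let $\mu>0$, $0\preceq A_0\prec I$ and $\lambda^2\prec C_0\preceq\gamma^2$. There are Gaussian views with $\mu\|K^{-1}\|\le\beta$ for which, in an orthonormal basis, $A=A_0\oplus(-A_0)$ and $C=C_0\oplus C_0$. The optimal value of (1) is the same as for $(A_0,C_0)$ and is attained by a shared encoder.*

*Proof.* Take $K_1=K_2=\lambda\mu(C_0-\lambda^2)^{-1}$ and $K_{12}=K_1^{1/2}A_0K_1^{1/2}$, and use the coordinates $(x\pm y)/\sqrt2$. Write $W=[W_+,W_-]$. The first term of (1) is
$$\operatorname{Tr}\big((W_+A_0W_+^\top-W_-A_0W_-^\top)(I+W_+W_+^\top+W_-W_-^\top)^{-1}\big).$$
Setting $W_-=0$, which means $\Theta_1=\Theta_2$, does not decrease this term or increase the penalty. ∎

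Put $X=(I+M)^{-1}$, $Z=MX$, $G=\nabla\mathcal J(M)=XAX-C$ and $S=\operatorname{range}M$.

**Lemma A.2 (Equilibria).** *At an equilibrium, $GM=0$ and $\mathcal J(M)=\operatorname{Tr}(MCM)$. Moreover, for all $m\ge0$,*
$$\frac m{1+m}A-mC=MCM+\frac{mG-(m-M)C(m-M)}{1+m}.\tag{4}$$

*Proof.* The gradient of $\mathcal J(W^\top W)$ is $2WG$, so $GM=0$. Hence $A=(I+M)C(I+M)+G$. Substituting this expression gives (4), and also $\operatorname{Tr}(AZ)=\operatorname{Tr}(C(M+M^2))$. ∎

**Lemma A.3 (Stability).** *Consider a stable equilibrium. If $\operatorname{rank}M<k$, then $G\preceq0$. In all cases, every nonzero $u\in S$ satisfies*
$$(u^\top Zu)\,G\preceq Q:=(u^\top MCMu)\,X+(u^\top MZu)\,C.\tag{5}$$

*Proof.* If the rank is less than $k$, choose a unit vector $e$ with $W^\top e=0$. The perturbation $W+\theta ez^\top$ changes $M$ by $\theta^2zz^\top$, so $z^\top Gz\le0$ for all $z$.

For (5), use the perturbation $W(I+\theta uz^\top)$. It changes $M$ by $\theta E+\theta^2(u^\top Mu)zz^\top$, where $E=Muz^\top+zu^\top M$. Expanding the inverse in (1), stability gives
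$$(u^\top Mu)\,z^\top Gz\le\operatorname{Tr}\big((C+G)EXE\big).$$
Since $GM=0$ and $M-MXM=Z$, this reads
$$(u^\top Zu)\,z^\top Gz\le z^\top Qz+2(u^\top MCz)(u^\top Zz).$$
The left side is constant on $z+S$. At the minimizer of $z^\top Qz$ on this coset we have $u^\top MQz=0$, that is,
$$(u^\top MCMu)(u^\top Zz)+(u^\top MZu)(u^\top MCz)=0.$$
The cross term is thus nonpositive at that minimizer, which proves (5). ∎

## Appendix B. Proofs of the results on stable equilibria

### B.1 Proof of Proposition 4.1

If $\operatorname{rank}M<k$, then $G\preceq0$, and (4) gives $\psi(w)\le w^\top MCMw$ for every unit $w$. By (2) and Lemma A.2, the equilibrium is optimal.

Assume now that $\operatorname{rank}M=k$. Let $t^2$, with $t>0$, be the smallest eigenvalue of $MCM$ on $S$, and let $u$ be a corresponding unit eigenvector. Inverses of $M$ are taken on $S$.

**A quadratic certificate.** For a unit vector $v\in\ker M$, define
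$$g=v^\top Gv,\qquad b=\min_{s\in S}|v+s|_C\in[\lambda,\gamma],\qquad \tau=\psi(b^2+g,b^2)^{1/2}.$$
If a unit vector $w$ has component $\sigma v$ in $\ker M$, then $(m-M)w\in m\sigma v+S$. Maximizing (4) over $m$ therefore gives
$$\psi(w)\le w^\top MCMw+\sigma^2\tau^2 .$$
We will prove that, for every $v$,
$$\tau^2-t^2\le(1+4\gamma)\Phi(\delta).\tag{6}$$
Let $\Pi$ be the projector onto $\ker M$. Then (6) gives
$$\psi(w)\le w^\top(MCM+t^2\Pi)w+(1+4\gamma)\Phi(\delta).$$
The $k$ largest eigenvalues of $MCM+t^2\Pi$ sum to $\mathcal J(M)$. The proposition then follows from (2) and Ky Fan's maximum principle. In proving (6) we may assume $\tau>t$.

**The weakest used direction.** Put $r=t\,u^\top M^{-1}u$ and $q=u^\top Mu/t$. By Cauchy–Schwarz, $rq\ge1$.

Let $C_S$ be the compression of $C$ to $S$. The vector $p=Mu/t$ satisfies $|p|_C=1$ and $C_Sp=tM^{-1}u$. Since $c+\lambda\gamma\le(\lambda+\gamma)\sqrt c$ on $[\lambda^2,\gamma^2]$,
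$$r+\lambda\gamma q=u^\top(C_S+\lambda\gamma)p\le|(C_S+\lambda\gamma)p|\le\lambda+\gamma.\tag{7}$$
Together with $rq\ge1$, this implies
$$1/\gamma\le q\le1/\lambda,\qquad r\le\gamma,\qquad rq-1\le\delta/(4\gamma).\tag{8}$$
Cauchy–Schwarz also gives $1/(u^\top Zu)\le u^\top(I+M^{-1})u=(t+r)/t$.

**Testing the Hessian.** Let $s$ attain the minimum defining $b$, and put $\nu=|s|_C^2=|v|_C^2-b^2$. Take $z=v+s/2$, so that
$$|z|_C^2=b^2+\nu/4\le\gamma^2 .$$
The definition of $t$ gives $t|M^{-1}s|\le|s|_C$. Hence $t\,s^\top Xs\le t\,s^\top M^{-1}s\le|s|\,|s|_C\le\nu/\lambda$, and so $t\,z^\top Xz\le t+\nu/(4\lambda)$.

Apply (5) to $z$, using $MZ=M-Z$, and divide by $u^\top Zu$:
$$g+|z|_C^2\le(t+r)\Big(t+\frac\nu{4\lambda}+q|z|_C^2\Big).$$
We have $g=\tau^2+2\tau b\ge\tau^2+2tb$. With (8), it follows that
$$\tau^2-t^2\le t(r+qb^2-2b)+(t+\gamma)\frac\nu{2\lambda}+\frac{\gamma\delta}4.\tag{9}$$

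**Two scalar bounds.** Let $\xi=\max(b,\lambda\gamma/b)\le\gamma$. By (7),
$$r+qb^2-2b\le\lambda+\gamma-2b+q(b^2-\lambda\gamma).$$
If $b^2\ge\lambda\gamma$, the right side is at most $(b-\lambda)^2/\lambda$. Otherwise it is at most $(\gamma-b)^2/\gamma=(\xi-\lambda)^2b^2/(\lambda^2\gamma)$. In both cases,
$$r+qb^2-2b\le(\xi-\lambda)^2/\lambda .$$

The compression $C'$ of $C$ to $S\oplus\mathbb Rv$ has $v^\top C'^{-1}v=b^{-2}$. Thus (3) gives
$$\nu\le\lambda^2+\gamma^2-b^2-\frac{\lambda^2\gamma^2}{b^2}=\frac{(\xi^2-\lambda^2)(\gamma^2-\xi^2)}{\xi^2}\le2(\gamma-\xi)(\gamma+\xi-2\lambda).$$
The last step follows from $(\xi^2+\lambda^2)(\gamma+\xi)\ge4\lambda\xi^2$. Equivalently, $(\xi-\lambda)^2+\nu/2\le\omega^2$. Inserting both bounds in (9) yields $\tau^2-t^2\le(t+2\gamma)\delta$.

**Conclusion.** Also $\tau\le1$, because $b^2+g\le|v|_C^2+g=v^\top Av\le1$. Hence
$$\tau^2-t^2\le\min\{1-t^2,\ (t+2\gamma)\delta\}.$$
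Write $\alpha=\alpha(\delta)$, so that $\Phi(\delta)=\alpha\delta=1-\alpha^2$.

- If $\delta\le1$, then $\alpha\ge1/2$. Using the first term for $t\ge\alpha$ and the second for $t<\alpha$ gives (6).
- If $\delta\ge1$, use the second term for $t\le\alpha-2\gamma$. For larger $t$ we have $1-t^2\le1+\alpha^2-2\alpha t\le\Phi(\delta)+4\gamma\alpha$, which gives (6). ∎

### B.2 Proof of Proposition 4.2

**The instance.** Write $\alpha=\alpha(\beta)$. The function $1/s-s$ is decreasing and equals $\beta$ at $s=\alpha$. At $s=\lambda/\gamma$ it equals $\beta/\gamma>\beta$. Hence $\alpha>\lambda/\gamma>\lambda$, and in particular $\Delta_0>0$.

Apply Lemma A.1 to
$$A_0=aI_k\oplus a'I_k,\qquad C_0=cI_k\oplus\gamma^2I_k .$$
Choose $a$ slightly above $\alpha^2$, then $a'$ slightly below $1$ and $c$ slightly above $\lambda^2$. We can ensure
$$\frac{a'}{\sqrt a}-\frac{\gamma^2}{\sqrt c}<\sqrt a-\sqrt c,\tag{10}$$
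since at $(a',c)=(1,\lambda^2)$ this is the inequality $1/\sqrt a-\sqrt a<\beta$.

Let $S$ be the first block of $k$ coordinates. Let $M$ equal $m=\sqrt{a/c}-1$ on $S$ and zero elsewhere. Then $\mathcal J(M)=k\psi(a,c)$.

**Local minimality.** If a unit vector $u$ has squared distance $\theta$ from $S$, then
$$(u^\top Au,u^\top Cu)=(1-\theta)(a,c)+\theta(a'',c''),$$
with $(a'',c'')$ in the convex hull of $(a',\gamma^2)$, $(-a,c)$ and $(-a',\gamma^2)$. Therefore
$$\psi(u)=\psi(a,c)-\theta\Big[\psi(a,c)-\frac m{1+m}a''+mc''\Big]+O(\theta^2).$$
The bracket is positive at the first vertex by (10), and clearly positive at the other two.

A matrix of rank $k$ near $M$ has its range near $S$. Its value is thus at most $\mathcal J(M)$, with equality only at $M$. So the compact set $\mathcal O=\{W:W^\top W=M\}$ consists of local minimizers, and the objective is strictly larger at all other nearby points.

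**The gap.** The best value of $\mathcal J$ is at least $k\psi(a',\gamma^2)$. As $(a,a',c)\to(\alpha^2,1,\lambda^2)$, the resulting lower bound on the suboptimality tends to
$$\tfrac k2\big[(1-\gamma)^2-(\alpha-\lambda)^2\big]=\Delta_0,$$
where we used $1-\alpha^2=\alpha\beta$ and $\gamma^2-\lambda^2=\lambda\beta$.

To compare $\Delta_0$ with $\Phi(\delta)$, we may assume $\gamma\le1/5$. From $1-\alpha\le\alpha\beta$ and $\lambda\beta\le2\gamma\omega$ we get
$$\alpha\gamma-\lambda=\alpha\omega-\lambda(1-\alpha)\ge\alpha\omega(1-2\gamma).$$
The function $\log\alpha(s)=-\operatorname{arsinh}(s/2)$ is $\frac12$-Lipschitz, and $\beta-\delta=2\omega$. Hence $\alpha\ge(1-\gamma)\alpha(\delta)$, and
$$\Delta_0\ge(1-\gamma)(1-2\gamma)^2\,\tfrac k2\Phi(\delta)\ge(1-5\gamma)\,\tfrac k2\Phi(\delta).$$

**Small initializations.** In our coordinates $A$, $C$ and $K$ are diagonal. With $D=(I+WW^\top)^{-1}$, gradient flow in $\Theta$ moves the columns of $W$ by
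$$\dot w_j=\frac{K_{jj}}\lambda\big(A_{jj}D-C_{jj}-DWAW^\top D\big)w_j=\big(\sigma_j+O(\|W\|^2)\big)w_j,$$
where $\sigma_j=K_{jj}(A_{jj}-C_{jj})/\lambda$. On $S$ the rate is $\sigma=\mu(a-c)/(c-\lambda^2)$. Taking $c$ close enough to $\lambda^2$ makes it larger than every other rate.

Write $W=[W_1,W_2]$, with $W_1$ the block on $S$. For almost every $\Theta_0$, this block is initially invertible. In a fixed small ball around zero, $\|W_1\|_F$ grows at rate at least $\sigma/2$, and $\|W_2\|_F/\|W_1\|_F$ decays exponentially. Up to the exit time from the ball, $\int\|W\|^2\,dt$ is therefore bounded independently of $\rho$. So is the condition number of $W_1$, since $\dot W_1=(\sigma+O(\|W\|^2))W_1$.

The exit time diverges as $\rho\to0$. Every limit of exit points thus has $W_2=0$ and $W_1$ invertible. From such a point $W_2$ stays zero, and each eigenvalue $h$ of $W_1W_1^\top$ solves
$$\dot h=\frac{2K_{11}}\lambda\Big(\frac a{(1+h)^2}-c\Big)h .$$
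Hence $h\to m$, and the trajectory approaches $\mathcal O$.

Choose a compact neighborhood of $\mathcal O$ in which $\mathcal O$ is the set of minimizers. By continuous dependence on initial conditions, for all small $\rho$ the trajectory enters it with a value below the minimum on its boundary. It can then never leave, so its value never falls below that of $\mathcal O$. ∎

## Appendix C. Proofs of the results on approximation

### C.1 Proof of Proposition 5.1

The matrix $R^2$ is the Schur complement of $C$ onto $H$, so $\lambda\preceq R\preceq\gamma$. Applying (3) to $C$ and compressing to $H$ gives
$$C_H\preceq\lambda^2+\gamma^2-\lambda^2\gamma^2R^{-2}\preceq R^2+\omega^2 .$$
Let $T=T_+-T_-$ be the decomposition into positive and negative parts, and note that $T_-\preceq\gamma$. Let $\tau_i\in(0,1]$ be the selected eigenvalues.

**Upper bound on the optimum.** Let a unit vector $w$ have component $u$ in $H$. Then $w^\top Cw\ge|Ru|^2$, and
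$$\begin{aligned}w^\top Aw\le|(T+R)u|^2&=|(T_++R)u|^2+|T_-u|^2-2u^\top T_-Ru\\&\le|(T_++R)u|^2-|T_-u|^2+2\omega|T_-u|\\&\le|(T_++R)u|^2+\omega^2 .\end{aligned}$$
The second line uses $\|R-\gamma\|\le\omega$ and $\gamma T_-\succeq T_-^2$. By the triangle inequality, $\psi(w)\le|T_+u|^2+\omega^2$. Hence the maximum in (2) is at most $\sum_i\tau_i^2+k\omega^2$.

**Value of the output.** Let $u$ be the unit eigenvector for $\tau_i$, and put $\rho=u^\top Ru\ge\lambda$. Then $\sqrt{u^\top Au}=|(\tau_i+R)u|\ge\tau_i+\rho$. Also $|u|_C^2\le|Ru|^2+\omega^2\le\rho^2+5\omega^2/4$, so
$$|u|_C-\rho\le\min\{\omega,\ 5\omega^2/(8\lambda)\}\le2\omega^2/\gamma .$$
For the last step, use the first term if $\lambda\le\gamma/2$ and the second otherwise. Thus $\psi(u)\ge\tau_i^2-4\omega^2/\gamma$. The total error in $\mathcal J=-2\mathcal E_\mu$ is at most $5k\omega^2/\gamma$. ∎

### C.2 Proof of Proposition 5.2

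We use two published theorems.

- **Gap satisfiability** (Feige, 1998, Proposition 2.1.2). Consider 3CNF formulas in which each variable occurs five times. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.
- **Spectral gap on the sphere** (Lubotzky, Phillips and Sarnak, 1986–87). Let $g_1,g_2,g_3$ be the rotations by $\arccos(-3/5)$ about the coordinate axes of $\mathbb R^3$. The operator $\sum_j(g_j+g_j^{-1})$ has norm at most $2\sqrt5$ on the mean-zero functions in $L^2(\mathbb S^2)$.

Fix such a formula with $n$ clauses. Constants in $O(\cdot)$ are absolute.

**Clause spaces.** Assign to clause $i$ the space $H_i$ of real spherical harmonics of degree $n+i$, with an orthonormal basis. Its dimension lies between $2n$ and $5n$. Identify $\bigoplus_iH_i$ with $\mathbb R^d$, and let $O_j$ be the block diagonal orthogonal matrix of $g_j$.

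The $H_i$ are absolutely irreducible and pairwise inequivalent representations of $SO(3)$. By Schur's lemma, the matrices fixed under conjugation are the block diagonal ones that are scalar on each $H_i$. Let $\mathcal P$ be the Frobenius-orthogonal projection onto them. Their complement is a sum of nontrivial irreducible representations, each equivalent to a space of harmonics. The spectral gap therefore gives, for every $d\times d$ matrix $Y$,
$$(6-2\sqrt5)\,\|Y-\mathcal PY\|_F^2\le\sum_{j=1}^3\|O_jY-YO_j\|_F^2.\tag{11}$$

For $c,c'\in\{1,2,3\}$, define a $d\times d$ *conflict matrix* $E_{cc'}$. Its block $(i,i')$ is zero unless literal $c$ of clause $i$ negates literal $c'$ of clause $i'$. In that case the block is $I_{2n}$, padded with zeros. Since each variable occurs five times, $\|E_{cc'}\|\le5$.

**The instance.** Take fifteen copies of $\mathbb R^d$, called *levels*, indexed by $(j,c)\in\{0,\dots,4\}\times\{1,2,3\}$. Let $B$ be the symmetric matrix with the following blocks and their transposes, all other blocks being zero.

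| Row level | Column level | Block | Range |
|---|---|---|---|
| $(j,c)$ | $(j,c')$ | $I$ | $0\le j\le4,\ c\ne c'$ |
| $(0,c)$ | $(j,c')$ | $I$ | $1\le j\le4,\ c\ne c'$ |
| $(1,c)$ | $(j+1,c')$ | $O_j$ | $1\le j\le3,\ c\ne c'$ |
| $(2,c)$ | $(3,c')$ | $E_{cc'}$ | all $c,c'$ |

Then $\|B\|\le75$. Put $\Gamma=(I+B/150)^{1/2}$, so that $\frac12\preceq\Gamma^2\preceq\frac32$. Number the levels $l=1,\dots,15$, and let $\Lambda$ be the diagonal matrix equal to $\frac{\lambda+\gamma}2+\frac{l\omega}{120}$ on level $l$. Define
$$L=\Gamma\Lambda\Gamma^{-1},\qquad C_0=L^\top L,\qquad A_0=(L+\tfrac12)^\top(L+\tfrac12),\qquad k=5d .$$
Since $\|L-\frac{\lambda+\gamma}2\|\le\omega/4$ and $\gamma\le\frac12$, Lemma A.1 applies. It suffices to study (2) for $(A_0,C_0)$.

For a unit vector $u$, put $b=|Lu|\le\gamma$, $\rho=u^\top Lu\in(0,b]$, and $a=u^\top A_0u=b^2+\rho+\frac14$. Then
$$0\le\sqrt a-b=\frac12-\frac{b-\rho}{b+\frac12+\sqrt a}\le\frac12-\frac{b-\rho}2 .$$
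As $b^2-\rho^2=|(L-\rho)u|^2$, we obtain
$$\psi(u)\le\frac14-\frac{b-\rho}4\le\frac14-\frac{|(L-\rho)u|^2}{8\gamma}.\tag{12}$$
Eigenvectors of $L$ have $\psi(u)=1/4$.

**Completeness.** Suppose the formula is satisfiable. Choose a true literal $c(i)$ in each clause, and let $S_c=\bigoplus_{c(i)=c}H_i$. Place an orthonormal basis of $S_c$ in each level $(j,c)$. This gives $k$ vectors, on whose span the bilinear form $B$ vanishes. Their images under $\Gamma$ are orthonormal eigenvectors of $L$. The maximum in (2) is therefore $k/4$.

**Soundness: reduction to projections.** Suppose orthonormal vectors $u_1,\dots,u_k$ have total value at least $k/4-\eta k\omega^2/\gamma$. Smaller families can be extended, since $\psi\ge0$. Write $Y\approx Y'$ when $\|Y-Y'\|_F^2=O(\eta d)$. All matrices below have operator norm $O(1)$, so such relations may be added and multiplied a bounded number of times.

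Assign each vector $u$ of the family to the level whose eigenvalue is closest to $\rho=u^\top Lu$. The other eigenvalues are at distance at least $\omega/240$ from $\rho$, and
$$|(L-\rho)u|^2\ge\tfrac12|(\Lambda-\rho)\Gamma^{-1}u|^2 .$$
Group the columns of $\Gamma^{-1}[u_1,\dots,u_k]$ by assigned level, and let $F=\bigoplus F_{jc}$ be its block diagonal part. By (12), $F\approx\Gamma^{-1}[u_1,\dots,u_k]$, so $F^\top\Gamma^2F\approx I$. In blocks,
$$F_l^\top F_l\approx I,\qquad F_l^\top B_{ll'}F_{l'}\approx0\quad(l\ne l').\tag{13}$$

Let $F^{(j)}=[F_{j1},F_{j2},F_{j3}]$, a $d\times k_j$ matrix. The first row of the table and (13) give $F^{(j)\top}F^{(j)}\approx I$. This matrix has rank at most $d$, so $k_j\le d+O(\eta d)$. Since $\sum_jk_j=5d$, we get $|k_j-d|=O(\eta d)$ for every $j$. Moreover,
$$\|F^{(j)}F^{(j)\top}-I\|_F^2=\|F^{(j)\top}F^{(j)}-I\|_F^2+d-k_j .$$
Hence the matrices $Y_l=F_lF_l^\top$ satisfy
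$$\sum_cY_{jc}\approx I,\qquad Y_lB_{ll'}Y_{l'}\approx0 .$$

**Soundness: decoding an assignment.** The second row of the table now gives $Y_{0c}\approx Y_{0c}Y_{jc}\approx Y_{jc}$. Write $Y_c=Y_{0c}$. The third row gives
$$Y_cO_j\approx Y_cO_jY_c\approx O_jY_c .$$
By (11), $Y_c\approx\mathcal PY_c$. Let $y_c(i)$ be the scalar by which $\mathcal PY_c$ acts on $H_i$.

We have $\sum_c\mathcal PY_c\approx I$ and, by the fourth row, $(\mathcal PY_c)E_{cc'}(\mathcal PY_{c'})\approx0$. Since $\dim H_i\ge2n$ and $d\le5n^2$, these relations imply
$$\sum_i\Big(1-\sum_cy_c(i)\Big)^2=O(\eta n),\qquad\sum_{\text{conflicting }(i,c),(i',c')}y_c(i)^2\,y_{c'}(i')^2=O(\eta n).$$
By the first bound, all but $O(\eta n)$ clauses contain a literal with $y_c(i)\ge1/4$. Choose one such literal in each of these clauses. By the second bound, only $O(\eta n)$ pairs of chosen literals conflict. After discarding the clauses involved, all remaining chosen literals can be made true together.

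Some assignment therefore violates only $O(\eta n)$ clauses. It follows that, for an absolute constant $\eta_0>0$, the maximum in (2) is below $k/4-\eta_0k\omega^2/\gamma$ whenever every assignment violates $\epsilon_0n$ clauses.

**Finite precision.** The instance has dimension $O(n^2)$. Harmonic polynomials have a rational basis with rational inner products under the uniform probability measure, and the $g_j$ are rational. Thus the $O_j$, and then the covariances, can be computed to inverse-polynomial precision in polynomial time.

For fixed $\lambda,\mu,\beta$, the spectrum of $C_0$ lies in a fixed compact subinterval of $(\lambda^2,\gamma^2)$, and $\|A_0\|$ is bounded away from $1$. Sufficiently accurate rounding of $K_1=K_2$ and of the symmetric, uniformly positive definite matrix $K_{12}$ therefore preserves the hypotheses of Lemma A.1. Since $\psi$ is Lipschitz, it changes the optimum by an arbitrarily small constant times $k$. The proposition follows with $c_0=\eta_0/8$. ∎

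### C.3 Proof of Remark 5.2

The projection robust distance is the largest $2$-Wasserstein distance between the projections of two measures onto a $k$-dimensional subspace. For centered Gaussians with positive definite covariances $A',C'$ on such a subspace,
$$W_2^2=\max_{(u_i)}\sum_i\Big(\sqrt{u_i^\top A'u_i}-\sqrt{u_i^\top C'u_i}\Big)^2,$$
where $(u_i)$ ranges over its orthonormal bases. This is the identity of Fuchs and Caves (1995). Indeed, every coupling costs at least the sum of the optimal costs of its coordinates, and equality holds in an eigenbasis of the optimal transport map, which is linear and positive definite.

In Appendix C.2 we have $A_0\succeq C_0$. The squared projection robust distance between $\mathcal N(0,A_0)$ and $\mathcal N(0,C_0)$ is therefore the maximum in (2). Fixing any $0<\lambda<\gamma\le1/2$ gives a constant multiplicative gap between the two cases of the reduction. ∎
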